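# Closing the Discrete ODE–SDE Gap: A Convex-Order Criterion and a Sharp Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Euler schemes for the reverse SDE and the probability-flow ODE of a diffusion model share one score, but only the first injects noise. He, Jain and Zhang attribute to this noise an unavoidable gap of order $\sqrt{d/N}$ between the laws of the two $N$-step schemes. We ask: *how small can the gap be made by the choice of score, if the samplers must still generate a given target $\mu$?*

We answer this for a linear forward drift, an isotropic Gaussian prior wider than the accumulated forward noise, and scores that may be arbitrary Borel vector fields. The two laws can be made **exactly equal at every step**, with output converging to $\mu$, if and only if the noised target is dominated by the prior in **convex order**. The output error can then be kept below $(1+o(1))\,g(0)\sqrt{dT/N}$ in $W_2$, and this constant is optimal in the worst case. If convex order fails, and the $q$-th moment norms of the iterates are bounded by a sufficiently large $M$, with $q\ge2$, then the smallest total variation gap has order

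$$(MN)^{-q/(q-1)}\qquad(N\to\infty;\ d,\mu,q\text{ fixed}).$$

The lower bound needs no regularity of the score. The scores we construct need not be gradient fields or uniformly Lipschitz. For non-Gaussian targets, we show that uniformly Lipschitz scores cannot close the gap exactly while converging to the target in $W_2$.

## 1 Introduction

A score-based diffusion model can be sampled with a reverse SDE or with a probability-flow ODE. With the exact score and the exact initial law, the two have the same marginals [13]. Implementations use a learned score, a Gaussian prior and finitely many steps, and each of these can separate the two laws.

**Upper bounds on the gap.** Deveney et al. [4] bound the continuous-time gap in $W_2$ by a Fokker–Planck residual, and they train scores to reduce it. He, Jain and Zhang [6] turn to the Euler schemes. For regular gradient scores with residual energy $\delta$, they state the bound $g_{\max}T\sqrt{d/N}+C\sqrt{\delta/N}$ at every step, and they call its first term unavoidable. We do not use that bound: the noise terms in their recursion (7.3) sum to $d\sum_k g_k^2h_k$, which does not tend to zero. Other analyses [1, 9] compare each sampler with the data law when the score is accurate.

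**Optimizing over the score.** These works do not determine which part of the gap survives when the score is chosen to reduce it. We know of no earlier result that does. Our starting point is the factor of two between the Euler drifts. After rescaling, the ODE moves $x$ to $x+\xi$, while the SDE moves it to $x+2\xi$ and then adds noise. The ODE update is therefore the midpoint of a segment. This constrains the expectations of convex functions. In the limit of many steps, it is the only obstruction to equality of the laws.

**Technical challenges.** Exact equality requires a single map $\xi$ with prescribed laws for both $x+\xi(x)$ and $x+2\xi(x)$. Deterministic solutions of such three-marginal problems need not exist, even when the marginals have densities and a coupling exists [5]. The construction must also start exactly at the prior, and every later law must contain an exact Gaussian convolution factor.

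**Approach and proof structure.** We first construct randomized updates. They use the strongly log-concave martingale couplings of Hua, Song and Tudose [7] and a lemma of Song [12], both developed for Talagrand's convexity problem. We then remove the randomness by the Baire category method of convex integration, in the manner of [3, 8]. The lower bound follows by applying the midpoint inequality to convex solutions of the heat equation. Rare long jumps give the matching example.

**Main result.** Under Assumption 3.1, exact closure is possible precisely when the noised target is dominated by the prior in convex order (Theorem 4.1). For every other target with finite second moment, the best total variation gap under a sufficiently large second-moment bound has order $N^{-2}$ (Theorem 4.2). For those targets, scores with Lipschitz constant $O(N)$ also leave a Wasserstein gap of order at least $1/N$.

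**Implications.** Injected noise alone forces no gap. The quantity $\sqrt{d/N}$ appears instead as the optimal worst-case distance from the output to the target. Our constructions lie outside the regularity class of [6], and they are not approximations of the true score. Proposition 7.2 shows that a loss of regularity is necessary for exact closure. We do not decide whether the convex-order criterion remains sufficient for smooth gradient scores.

## 2 Setup

### 2.1 Time discretization and reverse schemes

Write $\gamma_v=\mathcal N(0,vI_d)$ and $m(\phi)=\int\phi\,dm$. The forward process is

$$dX_t=-a(t)X_t\,dt+g(t)\,dW_t,\qquad 0\le t\le T.$$

Let $h=T/N$, $a_k=a(kh)$ and $g_k=g(kh)$. A *score* is a list of Borel maps $s_1,\dots,s_N:\mathbb R^d\to\mathbb R^d$. Both Euler schemes start from the prior $\gamma_{\sigma^2}$ at $k=N$:

$$\begin{aligned}\widehat X_{k-1}&=(1+ha_k)\widehat X_k+hg_k^2s_k(\widehat X_k)+g_k\sqrt h\,Z_k,\\ \widehat Y_{k-1}&=(1+ha_k)\widehat Y_k+\tfrac12hg_k^2s_k(\widehat Y_k).\end{aligned}$$

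Here the $Z_k$ are independent standard Gaussian vectors.

For large $N$, put $c_k=\prod_{j\le k}(1+ha_j)>0$, $X_k=c_k\widehat X_k$ and $Y_k=c_k\widehat Y_k$. Then

$$X_{k-1}=\Phi_k(X_k)+\sqrt{\tau_k}\,Z_k,\qquad Y_{k-1}=Y_k+\xi_k(Y_k),\tag{2.1}$$

where

$$\Phi_k(x)=x+2\xi_k(x),\qquad \xi_k(x)=\tfrac12c_{k-1}hg_k^2s_k(x/c_k),\qquad \tau_k=c_{k-1}^2g_k^2h.$$

The initial law is now $\gamma_{V_N}$, with $V_N=c_N^2\sigma^2$. Choosing a score is equivalent to choosing the fields $\xi_k$.

Let $p_k^{\rm SDE}$ and $p_k^{\rm ODE}$ be the laws of $X_k$ and $Y_k$. The rescaling preserves total variation and the output, and it changes other distances by bounded factors. Set

$$\mathrm{gap}_N=\max_{0\le k\le N}\mathrm{TV}(p_k^{\rm SDE},p_k^{\rm ODE}),\qquad \mathrm{TV}(\alpha,\beta)=\sup_E|\alpha(E)-\beta(E)|.$$

A score is *gapless* if $\mathrm{gap}_N=0$. A sequence of scores, one for each large $N$, *generates* $\mu$ if $W_1(p_0^{\rm ODE},\mu)\to0$. It has *$q$-moment bound $M$* if $\|X_k\|_{L^q},\|Y_k\|_{L^q}\le M$ for all $k$ and all large $N$.

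### 2.2 Convex-order defect

Define

$$c(t)=\exp\int_0^ta,\qquad A=\int_0^Tc(t)^2g(t)^2\,dt,\qquad V=c(T)^2\sigma^2.$$

After scaling by $c(T)$, the noised target is $\mu*\gamma_A$ and the prior is $\gamma_V$. For $\mu$ with finite first moment, let

$$D(\mu)=\sup\big\{(\mu*\gamma_A)(\phi)-\gamma_V(\phi):\ \phi\text{ convex and 1-Lipschitz}\big\}.$$

Write $\alpha\preceq\beta$ if $\alpha(\phi)\le\beta(\phi)$ for all convex $\phi$. Every convex function is an increasing limit of Lipschitz convex functions, so

$$D(\mu)=0\iff\mu*\gamma_A\preceq\gamma_V.$$

We call three laws $(\alpha,\beta,\nu)$ a *midpoint triple* if there are random vectors $x\sim\alpha$, $y\sim\beta$, $w\sim\nu$ with $x+w=2y$. Up to scaling, this is the notion of joint mixability. Midpoint triples are closed under mixtures and componentwise convolution. By tightness of the couplings, they are also closed under weak limits.

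## 3 Standing assumptions

**Assumption 3.1 (Schedule and prior).** *The functions $a$ and $g$ are Lipschitz on $[0,T]$, $g>0$, and $V>A$.*

Variance-preserving schedules have $g^2=2a$ and $\sigma=1$, so $V-A=1$. We refer to $(a,g,\sigma,T)$ as the schedule.

Since $c_k=c(kh)+O(1/N)$, for large $N$ we have

$$\tau_k\asymp N^{-1},\qquad \tau_{k+1}\le2\tau_k,\qquad \Big|\sum_k\tau_k-A\Big|+|V_N-V|=O(N^{-1}).\tag{3.1}$$

The constants depend only on the schedule.

Let $\mathcal C_v$ be the class of centered laws with a log-concave density relative to $\gamma_v$. It increases with $v$. We use three known facts.

**Lemma 3.2 (Known results).**

1. *[7, Proposition 3.3] If a finitely supported law $\sum_i\omega_i\delta_{u_i}$ is dominated in convex order by $\gamma_{B'}$ and $B'<B$, then $\gamma_B=\sum_i\omega_i\,\mathrm{Law}(u_i+\zeta_i)$ for some $\zeta_i$ with laws in $\mathcal C_B$.*
2. *[11] The convolution of laws in $\mathcal C_v$ and $\mathcal C_{v'}$ lies in $\mathcal C_{v+v'}$.*
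3. *([2] combined with [12, Lemma 2.4]) Every law in $\mathcal C_v$ is the law of $(G_1+G_2)/2$ for some coupling of $G_1,G_2\sim\gamma_v$.*

The next two lemmas turn randomized updates into scores. They are proved in Sections A and B.

**Lemma 3.3 (Deterministic midpoints).** *Suppose $(x,y)$ has a continuous, strictly positive density on $\mathbb R^{2d}$. Then there is a Borel map $\xi$ such that $x+\xi(x)$ has the law of $y$ and $x+2\xi(x)$ has the law of $2y-x$.*

The second lemma allows the samplers to use different updates with probability $\varepsilon$, at a total variation cost of about $\varepsilon$.

**Lemma 3.4 (Smooth realization).** *Fix $N$, $q\in[2,\infty)$ and $\varepsilon\in[0,1)$. Put $\varepsilon_0=\varepsilon_N=0$, and $\varepsilon_k=\varepsilon$ otherwise. Let $p_0,\dots,p_N=\gamma_{V_N}$ be absolutely continuous laws. Suppose that for each $k\ge1$ there are jointly distributed $x,y^c,y^o,y^s\in L^q$, with $x\sim p_k$, such that*

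$$\begin{aligned}(1-\varepsilon_k)\mathrm{Law}(y^c)+\varepsilon_k\mathrm{Law}(y^o)&=p_{k-1},\\ \big[(1-\varepsilon_k)\mathrm{Law}(2y^c-x)+\varepsilon_k\mathrm{Law}(2y^s-x)\big]*\gamma_{\tau_k}&=p_{k-1}.\end{aligned}\tag{3.2}$$

*Then for every $\eta>0$ there is a $C_c^\infty$ score with $\mathrm{gap}_N\le\varepsilon+\eta$, for which $p_k^{\rm SDE}$ and $p_k^{\rm ODE}$ are both within $\eta$ of $p_k$ in $W_q$, for every $k$.*

## 4 Main results

**Theorem 4.1 (Exact closure).** *Let Assumption 3.1 hold, and let $\mu$ have finite first moment. A sequence of gapless Borel scores generating $\mu$ exists if and only if $D(\mu)=0$.*

*More precisely, there are $N_0$ and $C$, depending only on the schedule, with the following property. If $D(\mu)=0$ and $N\ge N_0$, some gapless score has common laws $p_k\preceq\gamma_C$ and*

$$W_2(p_0,\mu)^2\le d\left(\frac{g_1^2T}{N}+C\,\frac{\log^2N}{N^2}\right).\tag{4.1}$$

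*For each such $N$, each $q\in[2,\infty)$ and each $\eta>0$, there is also a $C_c^\infty$ score with $\mathrm{gap}_N\le\eta$ whose laws are within $\eta$ of these $p_k$ in $W_q$.*

**Theorem 4.2 (Sharp lower bound).** *Let Assumption 3.1 hold, let $q\in[2,\infty)$, and let $\mu$ have finite $q$-th moment.*

*(a) Every sequence of Borel scores that generates $\mu$ with $q$-moment bound $M$ satisfies*

$$\liminf_{N\to\infty}\,(MN)^{q/(q-1)}\,\mathrm{gap}_N\ \ge\ \big(D(\mu)/6\big)^{q/(q-1)}.$$

*(b) There are $M_0$ and $C'$, depending on $\mu,d,q$ and the schedule, such that for every $M\ge M_0$ some sequence of $C_c^\infty$ scores generates $\mu$ with $q$-moment bound $M$ and*

$$\limsup_{N\to\infty}\,(MN)^{q/(q-1)}\,\mathrm{gap}_N\le C'.$$

*In addition, $\max_kW_q(p_k^{\rm SDE},p_k^{\rm ODE})$ can be made smaller than any prescribed positive sequence.*

*(c) If a sequence of scores generates $\mu$ and all its maps $\Phi_k$ are $\Lambda$-Lipschitz, then*

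$$\liminf_{N\to\infty}N\max_kW_1(p_k^{\rm SDE},p_k^{\rm ODE})\ge\frac{D(\mu)}{1+\Lambda}.$$

**Remark 4.3 (The role of $\sqrt{d/N}$).** The first term of (4.1) is optimal. Indeed $D(\delta_0)=0$, and the last noise injection gives $W_2(p_0^{\rm SDE},\delta_0)^2\ge dg_1^2T/N$ for every score.

**Remark 4.4 (Examples).** We have $D(\mu)=0$ whenever $\mu\preceq\gamma_{V-A}$. By van Handel's comparison theorem, stated in [7, Theorem 2.2], this covers every centered law whose subgaussian constant is at most a small universal multiple of $\sqrt{V-A}$. On the other hand, linear test functions give $D(\mu)\ge|\int x\,d\mu|$.

**Remark 4.5 (Potentials).** For $d=1$ the smooth scores above are gradients. In every dimension, a measurable field agrees almost everywhere with the pointwise gradient of a continuous, almost everywhere differentiable function [10]. Our gapless laws have densities, so the gapless scores have potentials in this limited sense.

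## 5 Proof outline

The proof has three steps.

1. **Construction:** connect the prior to the target by midpoint triples, and apply Lemma 3.3.
2. **Obstruction:** bound $D(\mu)$ by a sum of one-step discrepancies.
3. **Sharpness:** overcome the obstruction with rare long jumps, and apply Lemma 3.4.

## 6 Step I: Construction of gapless scores

### 6.1 Absorbing the injected noise

For $0<\tau<r$, put $F(r,\tau)=r+\tau+2\tau^2/r$. Note that $F(r,\tau)<r+3\tau$.

**Proposition 6.1 (Gaussian step).** *The triple $(\gamma_{F(r,\tau)},\gamma_r,\gamma_{r-\tau})$ is a midpoint triple, realized by a nondegenerate Gaussian pair $(x,y)$.*

*Proof.* Let $y\sim\gamma_r$ and $w\sim\gamma_{r-\tau}$ be jointly Gaussian, with independent coordinate pairs of correlation $\varrho\in(-1,1)$. Put $\alpha=\sqrt r$ and $\beta=\sqrt{r-\tau}$. As $\varrho$ varies, the coordinate variance of $x=2y-w$ takes every value strictly between $(2\alpha-\beta)^2$ and $(2\alpha+\beta)^2$. Finally,

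$$(2\alpha-\beta)^2=r+\tau+\frac{2\tau^2}{(\alpha+\beta)^2}<F(r,\tau)<4r<(2\alpha+\beta)^2.\qquad\square$$

Define

$$r_0=\tau_1+N^{-2},\qquad r_k=F(r_{k-1},\tau_k).$$

The recursion is valid because $r_{k-1}>\tau_k$ implies $r_k>2\tau_k\ge\tau_{k+1}$. By (3.1), $r_k\gtrsim(k+1)/N$. Summing the terms $2\tau_k^2/r_{k-1}$ therefore gives

$$r_k=\sum_{j\le k}\tau_j+O\Big(\frac{\log N}N\Big).\tag{6.1}$$

### 6.2 Descending in convex order

**Proposition 6.2 (Descent by averaging).** *Let $m\preceq\gamma_B$ and $v\ge(5/9)^nB$. There are laws $m_0=\gamma_B$ and $m_1,\dots,m_n\preceq\gamma_B$ such that*

$$(m_j,m_{j+1},m_{j+1})\quad(0\le j<n),\qquad (m_n,\ m*\gamma_{v/16},\ m*\gamma_{v/4})$$

*are midpoint triples.*

*Proof.* First suppose that $m=\sum_i\omega_i\delta_{u_i}$ satisfies the hypothesis of Lemma 3.2(1), and take $\zeta_{i,0}=\zeta_i$ from that statement. With primes denoting independent copies, define

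$$\zeta_{i,j+1}=\frac{2\zeta_{i,j}+\zeta_{i,j}'}3,\qquad m_j=\sum_i\omega_i\,\mathrm{Law}(u_i+\zeta_{i,j}).$$

Convexity gives $m_{j+1}\preceq m_j$. In the identity

$$\zeta+\frac{\zeta+2\zeta'}3=2\cdot\frac{2\zeta+\zeta'}3,\tag{6.2}$$

the two fractions have the same law. This proves the claim for the first $n$ triples.

By Lemma 3.2(2), the law of $\zeta_{i,n}$ lies in $\mathcal C_{(5/9)^nB}\subset\mathcal C_v$. By Lemma 3.2(3), we may write $\zeta_{i,n}=(G_1+G_2)/2$ with $G_1,G_2\sim\gamma_v$. Then

$$x=u_i+\zeta_{i,n},\qquad y=u_i+G_1/4,\qquad w=u_i-G_2/2$$

satisfy $x+w=2y$. Mixing over $i$ gives the last triple.

A general $m\preceq\gamma_B$ is a weak limit of laws of the above kind: take conditional expectations over finite partitions, and multiply by factors increasing to $1$. The set of laws dominated by $\gamma_B$ is weakly compact. Passing to a subsequence along which every $m_j$ converges finishes the proof. $\square$

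### 6.3 Assembling the scheme

Assume $D(\mu)=0$. Put

$$v=\frac1N,\qquad n=\Big\lceil\frac{\log(NV_N)}{\log(9/5)}\Big\rceil,\qquad K=N-n-1,\qquad\theta=C_1\frac{\log N}N.$$

The constants in the $O(\cdot)$ terms below depend only on the schedule, and not on $C_1$. We take $C_1$ large and then $N_0$ large.

Let $U\sim\mu$ and $\mu'=\mathrm{Law}(\sqrt{1-\theta}\,U)$. Define

$$p_k=\mu'*\gamma_{r_k}\qquad(0\le k\le K).$$

By hypothesis, $m:=\mu'*\gamma_{(1-\theta)A}\preceq\gamma_{(1-\theta)V}$. By (3.1) and (6.1),

$$b_K:=r_K-(1-\theta)A=\theta A+O(\log N/N).$$

For large $C_1$ this exceeds $v+\max_k\tau_k$, and $p_K=m*\gamma_{b_K}$. Continue with

$$b_{K+1}=F\Big(b_K-\frac v{16},\ \tau_{K+1}+\frac{3v}{16}\Big),\qquad b_k=F(b_{k-1},\tau_k)\quad(k>K+1).$$

Each increment is positive and $O(1/N)$. Hence $b_N=\theta A+O(\log N/N)$. Since $V>A$, a large $C_1$ also ensures

$$B:=V_N-b_N=(1-\theta)V+\theta(V-A)+O(\log N/N)\ge(1-\theta)V.$$

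Thus $m\preceq\gamma_B$ and $v\ge(5/9)^nB$. Take the laws $m_j$ from Proposition 6.2 and set

$$p_k=m_{N-k}*\gamma_{b_k}\qquad(K<k\le N).$$

Then $p_N=\gamma_{V_N}$ is the prior. At step $k$, convolve the two midpoint triples in the corresponding row of this table.

| Step | First triple | Variances of the triple from Proposition 6.1 |
|---|---|---|
| $k\le K$ | $(\mu',\mu',\mu')$ | $(r_k,\ r_{k-1},\ r_{k-1}-\tau_k)$ |
| $k=K+1$ | $(m_n,\ m*\gamma_{v/16},\ m*\gamma_{v/4})$ | $(b_k,\ b_K-v/16,\ b_K-v/4-\tau_k)$ |
| $k>K+1$ | $(m_{N-k},m_{N-k+1},m_{N-k+1})$ | $(b_k,\ b_{k-1},\ b_{k-1}-\tau_k)$ |

In each case the result is a midpoint triple $(p_k,p_{k-1},\nu_k)$ with $\nu_k*\gamma_{\tau_k}=p_{k-1}$. Its pair $(x,y)$ has an independent nondegenerate Gaussian summand, so it has a continuous positive density.

Lemma 3.3 now gives a field $\xi_k$ for which both updates in (2.1) send $p_k$ to $p_{k-1}$. The resulting score is gapless.

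Since $\mu'\preceq m\preceq\gamma_V$ and $m_j\preceq\gamma_B$, every $p_k$ is dominated by some fixed $\gamma_C$. Convex order also gives $\mathbb E|U|^2\le d(V-A)$. Therefore

$$W_2(p_0,\mu)^2\le(1-\sqrt{1-\theta})^2\,\mathbb E|U|^2+dr_0\le d\big(\theta^2(V-A)+\tau_1+N^{-2}\big).$$

As $\tau_1=g_1^2T/N$, this is (4.1). Lemma 3.4 with $\varepsilon=0$ gives the smooth scores. It remains to prove the necessity of $D(\mu)=0$.

## 7 Step II: The convex-order obstruction

### 7.1 A summed midpoint inequality

In this section write $p_k=p_k^{\rm ODE}$ and $\rho_k=p_k^{\rm SDE}$.

**Proposition 7.1 (Defect bound).** *If a sequence of scores generates $\mu$ and all its laws have finite first moments, then*

$$D(\mu)\le\liminf_{N\to\infty}\sum_{k=1}^N\mathcal E_k,\qquad \mathcal E_k:=W_1(\Phi_{k\#}p_k,\Phi_{k\#}\rho_k)+W_1(p_{k-1},\rho_{k-1}).$$

*Proof.* Fix a convex 1-Lipschitz $\phi$ and $\kappa>0$. Let $P_t\phi=\phi*\gamma_t$, and take $N$ so large that every $\tau_k\le\kappa/2$. Define

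$$\ell_k=\kappa+\sum_{j>k}\tau_j,\qquad \psi_k=P_{\ell_k}\phi,\qquad\psi_k^-=P_{\ell_k-\tau_k}\phi.$$

These functions are convex and 1-Lipschitz. The derivative $\partial_t^2P_t\phi=\frac14\Delta^2P_t\phi$ is uniformly bounded for $t\ge\kappa/2$, so

$$\|2\psi_k-\psi_k^--\psi_{k-1}\|_\infty\le C_{\kappa,d}\,\tau_k^2.\tag{7.1}$$

Since $Y_{k-1}$ is the midpoint of $Y_k$ and $\Phi_k(Y_k)$,

$$2p_{k-1}(\psi_k)\le p_k(\psi_k)+p_k(\psi_k\circ\Phi_k).$$

The SDE update gives $\rho_k(\psi_k\circ\Phi_k)=\rho_{k-1}(\psi_k^-)$. Hence

$$p_k(\psi_k\circ\Phi_k)\le p_{k-1}(\psi_k^-)+\mathcal E_k.$$

Combining these two inequalities with (7.1) yields

$$p_{k-1}(\psi_{k-1})\le p_k(\psi_k)+\mathcal E_k+C_{\kappa,d}\,\tau_k^2.$$

Sum over $k$ and let $N\to\infty$. By (3.1) and $W_1(p_0,\mu)\to0$,

$$(\mu*\gamma_A)(P_\kappa\phi)-\gamma_V(P_\kappa\phi)\le\liminf_N\sum_k\mathcal E_k.$$

Let $\kappa\to0$ and take the supremum over $\phi$. $\square$

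*Necessity in Theorem 4.1.* For a gapless score, $Y_{k-1}$ and $\Phi_k(Y_k)+\sqrt{\tau_k}Z_k$ have the same law. Also $Y_k=2Y_{k-1}-\Phi_k(Y_k)$. Finite first or second moments therefore pass from the output to every step. Proposition 7.1 applies with $\mathcal E_k=0$, and gives $D(\mu)=0$. $\square$

*Proof of Theorem 4.2(a) and (c).* Apply Hölder's inequality to the positive and negative parts of $\alpha-\beta$. For probability measures this gives

$$W_1(\alpha,\beta)\le\int|x|\,d|\alpha-\beta|\le\mathrm{TV}(\alpha,\beta)^{1-1/q}\big(\alpha(|x|^q)^{1/q}+\beta(|x|^q)^{1/q}\big).$$

The vector $\Phi_k(Y_k)=2Y_{k-1}-Y_k$ has $L^q$ norm at most $3M$. The vector $\Phi_k(X_k)=\mathbb E[X_{k-1}\mid X_k]$ has $L^q$ norm at most $M$. Pushforward does not increase total variation, so

$$\mathcal E_k\le(4M+2M)\,\mathrm{gap}_N^{1-1/q}.$$

Proposition 7.1 proves (a). For (c), the Lipschitz condition makes all moments finite and gives $\mathcal E_k\le(\Lambda+1)\max_jW_1(p_j,\rho_j)$. $\square$

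### 7.2 The cost of exact closure

**Proposition 7.2 (Necessary loss of regularity).** *Suppose gapless scores satisfy $W_2(p_0,\mu)\to0$. Then*

$$\sum_k\mathbb E|\xi_k(Y_k)|^2\longrightarrow\tfrac12\big(d(V-A)-\mu(|x|^2)\big).$$

*Unless $\mu=\gamma_{V-A}$, this limit is positive and $\max_k\mathrm{Lip}(s_k)\ge c_\mu\sqrt N$ for some $c_\mu>0$ and all large $N$.*

*Proof.* The identity $|x|^2+|x+2\xi|^2-2|x+\xi|^2=2|\xi|^2$ gives

$$2\,\mathbb E|\xi_k(Y_k)|^2=\mathbb E|Y_k|^2-\mathbb E|Y_{k-1}|^2-d\tau_k.$$

Summation gives the stated limit, and also $\mathbb E|Y_k|^2\le dV_N$.

By Theorem 4.1, $\mu*\gamma_A\preceq\gamma_V$, so Strassen's theorem gives a martingale coupling of these two laws. If the limit is zero, their second moments agree and the martingale increment vanishes. Then $\mu*\gamma_A=\gamma_V$, that is, $\mu=\gamma_{V-A}$.

Finally, equality of the means in (2.1) forces $\mathbb E\,\xi_k(Y_k)=0$. Hence

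$$\mathbb E|\xi_k(Y_k)|^2\le\mathrm{Lip}(\xi_k)^2\,dV_N\lesssim d\,\mathrm{Lip}(s_k)^2/N^2.$$

Summing over $k$ gives the last assertion. $\square$

## 8 Step III: An example attaining the lower bound

We prove Theorem 4.2(b). The example averages as in (6.2), and it shifts the mean by adding rare jumps.

Fix $\lambda\ge1$ and put

$$\varepsilon=\big(\lambda(N-1)\big)^{-q/(q-1)},\qquad R=\frac1{(N-1)\varepsilon}.$$

Then $R\varepsilon^{1/q}=\lambda$. Let $\varepsilon_k$ be as in Lemma 3.4. Define real random variables by

$$S_N=0,\qquad S_{k-1}=\frac{2S_k+S_k'}3+RI_k,$$

where $S_k'$ is an independent copy of $S_k$ and $I_k$ is an independent Bernoulli$(\varepsilon_k)$ variable. Then $0\le\mathbb ES_k\le1$ and $\mathbb ES_0=1$.

Let $\bar S_k=S_k-\mathbb ES_k$ and $1<\ell<\infty$. Jensen's inequality gives $\|\bar S_k-\bar S_k'\|_\ell\ge\|\bar S_k\|_\ell$. By uniform convexity of $L^\ell$, there is $\delta_\ell>0$ such that

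$$\|(\bar S_k+\bar S_k')/2\|_\ell\le(1-\delta_\ell)\|\bar S_k\|_\ell.$$

Consequently $\|\bar S_{k-1}\|_\ell\le(1-\frac23\delta_\ell)\|\bar S_k\|_\ell+2R\varepsilon^{1/\ell}$. By induction,

$$\max_k\|\bar S_k\|_\ell\le\frac3{\delta_\ell}\,\lambda\,\varepsilon^{1/\ell-1/q}.\tag{8.1}$$

By (6.1), $V_N-r_N\to V-A>0$. Take $G\sim\gamma_{V_N-r_N}$ and $U\sim\mu$, independent of each other and of the scalar variables. Put

$$H=U-G,\qquad p_k=\mathrm{Law}(G+S_kH)*\gamma_{r_k}.$$

Then $p_N=\gamma_{V_N}$. Taking $\ell<q$ in (8.1) shows that $S_0\to1$ in $L^1$. Since $r_0\to0$, it follows that $W_1(p_0,\mu)\to0$. Taking $\ell=q$ gives

$$1+p_k(|x|^q)^{1/q}\le C_2\lambda,$$

with $C_2$ independent of $k$, $N$ and $\lambda$.

At step $k$, let $(x_0,y_0,w_0)$ be an independent Gaussian midpoint triple with variances $(r_k,r_{k-1},r_{k-1}-\tau_k)$. Set

$$x=G+S_kH+x_0,\qquad y^c=G+\frac{2S_k+S_k'}3H+y_0,$$

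$$y^o=y^c+RH,\qquad y^s=y^c+\tfrac12RH.$$

The first identity in (3.2) follows from the definition of $S_{k-1}$. The second follows by exchanging $S_k$ and $S_k'$, because

$$2y^c-x=G+\frac{S_k+2S_k'}3H+w_0,\qquad 2y^s-x=(2y^c-x)+RH.$$

Take $M_0=C_2$ and $\lambda=M/C_2$. Apply Lemma 3.4 with any $\eta\le\varepsilon$. The resulting scores generate $\mu$, have $q$-moment bound $M$, and satisfy

$$\mathrm{gap}_N\le2\Big(\frac{C_2}{M(N-1)}\Big)^{q/(q-1)},\qquad \max_kW_q(p_k^{\rm SDE},p_k^{\rm ODE})\le2\eta.$$

This proves Theorem 4.2(b). $\square$

## A Deterministic midpoints via Baire category

*Proof of Lemma 3.3.* Let $p$ be the law of $x$. Let $\mathcal A$ be the set of laws on $\mathbb R^{2d}$ with continuous positive density under which $x$, $y$ and $2y-x$ have the given laws. Its weak closure $\overline{\mathcal A}$ is nonempty, compact and metrizable. Its elements have the same three marginals.

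Put $\chi(y)=(\tanh y_1,\dots,\tanh y_d)$. For $\Pi\in\overline{\mathcal A}$ define

$$b_\Pi(x)=\mathbb E_\Pi[\chi(y)\mid x],\qquad \mathcal V(\Pi)=\mathbb E_\Pi|\chi(y)-b_\Pi(x)|^2=\mathbb E|\chi(y)|^2-\|b_\Pi\|_{L^2(p)}^2.$$

Testing against bounded continuous functions shows that $\Pi\mapsto b_\Pi$ is continuous into $L^2(p)$ with its weak topology. Hence $\mathcal V$ is upper semicontinuous.

We claim that every $\Pi\in\mathcal A$ is a weak limit of laws $\Pi_n\in\mathcal A$ with

$$\limsup_n\mathcal V(\Pi_n)\le\mathcal V(\Pi)-\big(\mathcal V(\Pi)/(16d)\big)^2.\tag{A.1}$$

Identify $\Pi$ with its density, and note that $\mathcal V(\Pi)>0$. Choose a coordinate $i$ contributing at least $\mathcal V(\Pi)/d$. For a nonzero continuous cutoff $\beta:\mathbb R^d\to[0,1]$ with compact support, put

$$\tilde b(x)=\frac{\int\chi_i(y)\beta(y)\Pi(x,y)\,dy}{\int\beta(y)\Pi(x,y)\,dy},\qquad \psi_0=\tfrac14\,\Pi(x,y)\beta(x)\beta(y)\big(\chi_i(y)-\tilde b(x)\big).$$

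The function $\psi_0$ is continuous, $|\psi_0|\le\Pi/2$, and $\int\psi_0\,dy=0$. As $\beta\uparrow1$, the integral $\iint\chi_i\psi_0$ tends to a limit of at least $\mathcal V(\Pi)/(4d)$. Fixing $\beta$ and mollifying gives $\psi\in C_c^\infty$ with

$$|\psi|\le\tfrac34\Pi,\qquad\int\psi\,dy=0,\qquad\iint\chi_i\psi\ge\mathcal V(\Pi)/(8d).$$

Define

$$\Pi_n=\Pi-\frac1{2n^2}\,\partial_{x_1}(2\partial_{x_1}+\partial_{y_1})\big[\cos(nx_1)\psi\big].$$

The perturbation preserves all three marginals:

- the law of $x$, because $\int\psi\,dy=0$;
- the law of $y$, because $\partial_{x_1}$ annihilates functions of $y$;
- the law of $2y-x$, because $2\partial_{x_1}+\partial_{y_1}$ annihilates functions of $2y-x$.

It is supported in $\operatorname{supp}\psi$ and equals $\cos(nx_1)\psi+O(1/n)$ uniformly. Thus $\Pi_n\in\mathcal A$ for large $n$, and $\Pi_n\to\Pi$ weakly. Moreover,

$$\|b_{\Pi_n}-b_\Pi\|_{L^2(p)}\ge\iint\cos(nx_1)\chi_i(y)(\Pi_n-\Pi)\longrightarrow\tfrac12\iint\chi_i\psi\ge\frac{\mathcal V(\Pi)}{16d}.$$

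Weak convergence gives $\|b_{\Pi_n}\|^2=\|b_\Pi\|^2+\|b_{\Pi_n}-b_\Pi\|^2+o(1)$. This proves (A.1).

By Baire's theorem, the bounded semicontinuous function $\mathcal V$ has a continuity point $\Pi^*\in\overline{\mathcal A}$. Approximate $\Pi^*$ from $\mathcal A$, apply (A.1), and take a diagonal sequence. We obtain

$$\mathcal V(\Pi^*)\le\mathcal V(\Pi^*)-\big(\mathcal V(\Pi^*)/(16d)\big)^2,$$

so $\mathcal V(\Pi^*)=0$. Since $\chi$ is a homeomorphism onto its image, $y$ is $\Pi^*$-almost surely a Borel function of $x$. Take $\xi(x)=y-x$. $\square$

## B Smooth realization via fine partitions

*Proof of Lemma 3.4.* Use the norm $\|m\|_*=\int(1+|x|^q)\,d|m|$. For probability measures, $\|\alpha-\beta\|_*$ bounds both $\mathrm{TV}(\alpha,\beta)$ and $2^{1-q}W_q(\alpha,\beta)^q$. Convolution with a fixed Gaussian turns $W_q$ convergence into $\|\cdot\|_*$ convergence, by Scheffé's lemma.

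For a possibly randomized rule $x\mapsto y$ at step $k$ and an input $x\sim m$, write

$$\mathsf Om=\mathrm{Law}(y),\qquad\mathsf Sm=\mathrm{Law}(2y-x)*\gamma_{\tau_k}.$$

If $|y-x|\le L$, both linear operators have $\|\cdot\|_*$-norm at most a constant $C(L)\ge1$.

**Separating the updates.** For an integer $n\ge2$, let $\{nx_1\}$ denote the fractional part of $nx_1$. At step $k$, partition $\mathbb R^d$ into

$$E^o=\big\{\{nx_1\}<\varepsilon_k/n\big\},\qquad E^c=\big\{\{nx_1\}\ge\varepsilon_k\big\},\qquad E^s=\mathbb R^d\setminus(E^o\cup E^c).$$

Their indicators converge weak-$*$ in $L^\infty$ to $0$, $1-\varepsilon_k$ and $\varepsilon_k$, respectively.

If $\varepsilon_k>0$, let $J:\mathbb R^d\to E^o$ multiply $\{nx_1\}$ by $\varepsilon_k/n$, keeping $\lfloor nx_1\rfloor$ and the other coordinates fixed. This bijection moves points by at most $1/n$. Set

$$p_k^n=\mathbf 1_{E^c}\,p_k+(1-p_k(E^c))\,J_\#p_k.$$

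If $\varepsilon_k=0$, set $p_k^n=p_k$. These laws are absolutely continuous, and

$$W_q(p_k^n,p_k)\to0,\qquad\limsup_n\mathrm{TV}(p_k^n,p_k)\le\varepsilon.\tag{B.1}$$

We will make the ODE follow $p_k^n$ and the SDE follow $p_k$.

On $E^c$, draw $y$ from the conditional law of $y^c$ at $x$. On $E^s$, use the conditional law of $y^s$ at $x$. On $E^o$, use that of $y^o$ at $J^{-1}x$. As $n\to\infty$:

- with input $p_k^n$, the law of $(x,y)$ tends in $W_q$ to $(1-\varepsilon_k)\mathrm{Law}(x,y^c)+\varepsilon_k\mathrm{Law}(x,y^o)$;
- with input $p_k$, it tends weakly to $(1-\varepsilon_k)\mathrm{Law}(x,y^c)+\varepsilon_k\mathrm{Law}(x,y^s)$.

By (3.2) and (B.1), $W_q(\mathsf Op_k^n,p_{k-1}^n)\to0$. Whenever $x\in E^c\cup E^o$, move $y$ further according to an optimal coupling of these two laws. Now $\mathsf Op_k^n=p_{k-1}^n$ exactly.

Both limits above remain valid. For the first, the extra move tends to zero in $L^q$. For the second, $p_k=p_k^n$ on $E^c$, and $p_k(E^o)\to0$.

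**Truncation.** Project $y-x$ onto the ball of radius $L$. Define the error of the resulting rule by

$$e_k=\|\mathsf Op_k^n-p_{k-1}^n\|_*+\|\mathsf Sp_k-p_{k-1}\|_*.$$

Then

$$\lim_{L\to\infty}\limsup_{n\to\infty}e_k=0.\tag{B.2}$$

For the first term, use the uniform integrability of $|x|^q+|y|^q$, which follows from $W_q$ convergence. For the second, the input is fixed and the displacement is bounded, so weak convergence as $n\to\infty$ becomes $W_q$ convergence. Then let $L\to\infty$, and use Gaussian smoothing and (3.2).

**Removing the randomness.** Fix $n$ and $L$. We replace the rule by a $C_c^\infty$ displacement bounded by $L+1$. Each of the following four modifications increases $e_k$ by an arbitrarily small amount.

1. Add to $y$ an independent vector uniform on a small ball. For $\mathsf O$, use the absolute continuity of $p_{k-1}^n$; for $\mathsf S$, use Gaussian smoothing. The rule now has a bounded transition density.

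2. Average that density over products $Q\times Q'$ of cubes in a fine dyadic grid. Lebesgue differentiation and dominated convergence control the change. The rule now sends each $x\in Q$ to a uniform point of $Q'$ with some probability $\theta_{QQ'}$. Only finitely many $Q'$ occur for each $Q$, and all displacements are at most $L+1$.

3. Divide each $Q$ into small congruent subcubes. Divide each subcube into boxes with volume fractions $\theta_{QQ'}$, and map each box affinely onto its $Q'$. For an input density that is constant on subcubes, this preserves the joint law of the subcube and $y$. The subcube averages of $p_k^n$ and $p_k$ converge to these laws in $\|\cdot\|_*$. As the subcubes shrink, the law of $y$ therefore converges in $\|\cdot\|_*$, and the law of $2y-x$ converges in $W_q$.

4. Multiply the displacement by a smooth cutoff with values in $[0,1]$, compactly supported in the interiors of finitely many boxes. Choose it equal to $1$ outside a set of small measure under $(1+|x|^q)(p_k^n+p_k)$.

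**Combining the steps.** Fix $\eta'>0$. Using (B.2), choose $L_1,L_2,\dots,L_N$ in this order so that

$$\limsup_ne_k<\frac{\eta'}{N\prod_{j<k}C(L_j+1)}.$$

Choose one large $n$, and then smooth fields as above, so that every $e_k$ satisfies its strict bound. Since $p_N^n=p_N$ is the prior, telescoping gives

$$\|p_k^{\rm ODE}-p_k^n\|_*\le\eta',\qquad\|p_k^{\rm SDE}-p_k\|_*\le\eta'\qquad(0\le k\le N).$$

With $\eta'$ small and $n$ large, (B.1) completes the proof. $\square$
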